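# Bundle Selling with Interactions of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bundle selling game of Vainsencher, Dekel and Mannor, a player buys items at arbitrarily changing prices and resells them as a bundle, whose supermodular value is observed only through noisy revenue. Their polynomial-time strategy requires all interactions to be between pairs of items. We show that no bound on the size of an interaction is needed. With $n$ items and $m$ unknown interactions of arbitrary sizes, and more generally for valuations of rank $m$, a polynomial-time strategy has regret $\tilde O(n^3m^{4/3}T^{2/3})$. If local pseudorandom generators with polynomial stretch exist, the exponent $2/3$ is optimal for polynomial time, although unlimited computation attains the exponent $1/2$. We also determine when efficient play is possible at all. A class of supermodular valuations that is closed under scaling admits a polynomial-time strategy with polynomially vanishing average regret if and only if it is learnable from approximate value and equivalence queries.

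## 1. Introduction

A middleman visits a market on each of $T$ rounds. He sees the prices of $n$ items, buys some of them, and resells his purchase as one lot. His revenue is a noisy observation of an unknown supermodular function of the lot. He would like to earn nearly as much as a competitor who knows this function.

Vainsencher et al. (2011) introduced this game and gave a polynomial-time strategy with regret $\tilde O(n^2T^{2/3})$ when items interact only in pairs. They asked for an extension to richer interaction structures, and more broadly for a description of the cases that can be solved efficiently. Their motivating examples show why this matters. The premium on a complete series of stamps is a single interaction, but it involves many items, and the player may not know which ones. A market with a few such premiums has a short description and a very large degree.

Their approach meets two obstacles in such a market. First, it projects an estimate onto the supermodular functions, and even recognizing supermodularity is hard from degree four on (Gallo & Simeone, 1989; Crama, 1989). Second, it explores a set of bundles fixed before the game, whose size is exponential in the degree.

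We answer both questions, with three results.

1. **A criterion (Theorem 3).** Efficient no-regret play is possible exactly for the classes that are learnable from approximate value and equivalence queries. Projection is never needed.
2. **Unbounded degree (Theorem 4).** Regret $\mathrm{poly}(n,m)\,\tilde O(T^{2/3})$ is attainable in polynomial time with $m$ unknown interactions of any sizes and signs. The same theorem covers every fixed degree, and some valuations with exponentially many interactions.
3. **The optimal exponent (Theorem 7 and Corollary 9).** Under a standard cryptographic assumption, no polynomial-time strategy improves the exponent $2/3$. Without a time limit the optimal exponent is $1/2$.

The gap has an economic explanation. Profitable sales carry enough information to locate the interactions, but extracting it is intractable. Deliberate experiments make the computation easy, but they lose money.

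Query learning was connected to the elicitation of valuations by Blum et al. (2004) and by Lahaie & Parkes (2004), who obtain counterexamples by asking a bidder for his demand. Our player has nobody to ask. Abernethy et al. (2013) reduce large bandit problems to learners that announce when they are uncertain. Our learners give no such warning, so the player finds their errors by random audits. Random checking appears in apple tasting (Helmbold et al., 2000), and checking at several scales appears in nonstationary bandits (Auer et al., 2019).

Low-rank functions are learnable from exact queries (Beimel et al., 2000); see Erginbas et al. (2026) for recent work on sparse interactions. For approximate queries we adapt the linear programming and elliptical potential method that Golowich et al. (2025) developed for language models. We prove the version we need, but the method is theirs.

Foster et al. (2021) obtain $\sqrt T$ regret for contextual bandits with concave rewards. This applies to bundle selling through the Lovász extension, but gives no efficient algorithm. Computational hardness is known for specially constructed bandit classes (Brukhim et al., 2025). The exponent $2/3$ is familiar where informative actions are costly (Cesa-Bianchi & Lugosi, 2006; Hao et al., 2020). Here it has a purely computational cause, and we determine it from both sides.

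Section 2 gives the model. Section 3 presents the algorithm and the criterion, and Section 4 determines the optimal exponents. The longer proofs are in the appendices.

## 2. Setup

Let $E=\{1,\dots,n\}$. A *valuation* is a function $f:2^E\to[0,1]$ with $f(\emptyset)=0$ that is supermodular:
$$f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y).$$
Such a function is monotone, since $f(S\cup\{i\})-f(S)\ge f(\{i\})\ge0$ for $i\notin S$.

On round $t$ the environment announces nonnegative prices with $\sum_i c_t(i)\le1$. The prices may depend on the entire past, including the player's earlier coin tosses. The player picks $S_t\subseteq E$ and observes a revenue in $[0,1]$ with conditional mean $f(S_t)$. Write $c_t(S)=\sum_{i\in S}c_t(i)$ and $r_t=f-c_t$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_S r_t(S)-r_t(S_t)\Big).$$
Each summand lies in $[0,2]$.

A *class* is a family $(\mathcal F_{n,m})$ of sets of valuations, where $m\ge1$ is a size parameter. A strategy is given $n,m,T$. It is *efficient* if it runs in time polynomial in these. Numerical inputs are binary fractions of polynomial length. The notation $\tilde O$ hides logarithmic factors, and the distance between set functions is the maximum distance over bundles.

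### 2.1. Modeling large interactions

We say that $f$ has *$m$ interactions* if it is a modular function plus a linear combination of at most $m$ functions of the forms
$$\mathbf 1[A\subseteq S]\qquad\text{or}\qquad \mathbf 1[A\cap S\neq\emptyset].$$
The first form is a premium for a complete set. The second is the form used by Vainsencher et al., who say that $f$ has *degree $k$* if all the sets have size at most $k$. We place no restriction on the sets, and the player knows neither the sets nor their coefficients.

Our upper bounds need only a weaker property. Identify bundles with strings in $\{0,1\}^n$. A real set function $f$ has *rank at most $m$* if, for every $0\le i\le n$, the matrix
$$H_i=\big(f(xy)\big)_{x\in\{0,1\}^i,\;y\in\{0,1\}^{n-i}}$$
has rank at most $m$.

**Proposition 1.** *A function with $m$ interactions has rank at most $m+2$. A function of degree $k$ has rank at most $2\sum_{j\le k/2}\binom nj$. A function $\sum_{j=1}^m\psi_j(|S\cap A_j|)$ has rank at most $m(n+1)$.*

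The last example is supermodular when the $\psi_j$ are convex. It models partly completed collections, and may require exponentially many interactions.

### 2.2. Selection without projection

An estimate of $f$ will usually not be supermodular, and may be far from $f$ on most bundles. The usual ellipsoid algorithm can be run on it anyway, because only the bundles it inspects matter.

**Lemma 2.** *There is a deterministic procedure that takes prices $c$, a number $\varepsilon\in(0,1/2]$, and an evaluation oracle for any $h:2^E\to[0,1]$. In time polynomial in $n$ and $\log(1/\varepsilon)$, it evaluates $h$ on a family $\mathcal Q$ of at most $Q=O(n^3\log(n/\varepsilon))$ bundles and returns a bundle $\hat S$. For every supermodular $f$,*
$$\max_S(f-c)(S)-(f-c)(\hat S)\le(n+2)\Big(\varepsilon+\max_{Z\in\mathcal Q}|h(Z)-f(Z)|\Big).$$

### 2.3. Learning from queries

We use an approximate version of the model of Angluin (1988). A *learner with parameters $(\varepsilon,\tau,K,V)$* interacts with a teacher in two ways.

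- It asks at most $V$ *value queries*. The teacher answers a query $S$ with any number within $\tau$ of $f(S)$.
- It posts at most $K$ *hypotheses*, each a deterministic program computing some $h:2^E\to[0,1]$. After each one, the teacher either ends the interaction or supplies a *counterexample*, which is a bundle $Z$ with $|h(Z)-f(Z)|>\varepsilon$.

The learner *fails* if its $K$-th hypothesis receives a counterexample. We require that it fail with probability at most $\varepsilon$, for every $f$ in the class and every teacher. The teacher may see the learner's past coin tosses. Hypotheses need not be supermodular.

A class is *learnable* if there is such a learner for every $\varepsilon\in(0,1/2]$, with $K$, $V$, $1/\tau$, the running time, and the time to evaluate a hypothesis all polynomial in $n,m,1/\varepsilon$.

Counterexamples are essential even at small rank. For nonempty $Y$, the function $(|S|^2+\mathbf 1[S=Y])/(2n^2)$ is a valuation of rank at most four. Value queries alone need exponentially many trials to find $Y$. So no small exploration set determines all the values, and exploration must be guided by the prices.

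## 3. A general algorithm and a criterion for efficiency

Algorithm 1 turns any learner into a strategy. To *measure $Z$ to accuracy $\Delta$*, the player buys $Z$ on each of the next $\lceil\ln(2T)/\Delta^2\rceil$ rounds, whatever the prices, and averages the revenues. Define the set of scales
$$\mathcal L=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1].$$

> **Algorithm 1: Selling with audits**
>
> **Input:** horizon $T$, and a learner with parameters $(\varepsilon,\tau,K,V)$, where $\varepsilon,\tau\le1/2$.
>
> **A.1 (Learn).** Run the learner until it posts a hypothesis $h$. Answer each value query by a measurement to accuracy $\tau$.
>
> **A.2 (Sell).** Observe $c_t$. Apply Lemma 2 to $c_t,\varepsilon,h$, obtaining $\hat S_t$ and $\mathcal Q_t$. Play $\hat S_t$.
>
> **A.3 (Audit).** Select at most one scale, choosing $\Delta\in\mathcal L$ with probability $\varepsilon\Delta^2$. If a scale is selected, draw $Z$ uniformly from $\mathcal Q_t$ and measure it to accuracy $\Delta$. If the result differs from $h(Z)$ by more than $2\Delta$, give $Z$ to the learner as a counterexample and go to A.1. In all other cases go to A.2.
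>
> If the learner fails, play $\emptyset$ from then on. Stop after $T$ rounds.

The probabilities in A.3 sum to at most $4\varepsilon/3<1$.

The audits cover all of $\mathcal Q_t$, because $h$ may be correct on the bundle sold while undervaluing an alternative. They also use every scale. Large errors must be found quickly and are cheap to detect, whereas small errors are expensive to detect and can be tolerated for longer. With the finest scale alone, the same analysis would give only $T^{3/4}$ in Theorem 4.

Our first theorem says that this algorithm succeeds whenever any efficient strategy does.

**Theorem 3.** *Let $(\mathcal F_{n,m})$ be a class of valuations such that $f\in\mathcal F_{n,m}$ implies $f/n\in\mathcal F_{n,m}$. The following are equivalent.*

*(i) For some constant $\gamma>0$, an efficient strategy has $R_T\le\mathrm{poly}(n,m)\,T^{1-\gamma}$ on the class.*

*(ii) The class is learnable.*

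The second removes the bound on the degree.

**Theorem 4.** *There is a strategy that uses time polynomial in $n,m,\log T$ per round and has regret*
$$R_T=\tilde O\big(n^3m^{4/3}T^{2/3}\big)$$
*for every valuation within distance $T^{-1/3}$ of a function of rank at most $m$.*

By Proposition 1, this covers valuations with $m$ interactions. It also gives an efficient strategy for every fixed degree $k$. We have not optimized the polynomial factor, and for $k=2$ the factor of Vainsencher et al. is smaller.

### 3.1. The regret bound

**Proposition 5.** *If the learner has parameters $(\varepsilon,\tau,K,V)$ for a class containing $f$, then Algorithm 1 has*
$$R_T=\tilde O\Big(\frac V{\tau^2}+\frac{n^4K}{\varepsilon^2}+n\varepsilon T\Big).$$

The first term pays for value queries, and the second for errors that have not yet been detected. The third pays for audits and for errors too small to detect. To obtain the exponent $2/3$, we need a learner whose query counts grow only polylogarithmically with the precision.

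**Lemma 6.** *Let $0<\tau\le1/2$, and let $K$ be the least positive perfect square with*
$$K>2nm\log_2(1+32mK/\tau^2),$$
*so that $K=O(nm\log(nm/\tau))$. There is a deterministic learner with parameters $(15nK\tau,\ \tau,\ K,\ 2nK^2)$ that never fails on a valuation within distance $\tau$ of a function of rank at most $m$. The learner and its hypotheses run in time polynomial in $n,m,\log(1/\tau)$.*

*Proof. (Of Theorem 4)* Let $\tau$ be $(m/T)^{1/3}$ rounded up to a power of two. If $\tau>1/2$, the claim follows from $R_T\le2T$. Otherwise take $K$ from Lemma 6 and set $\varepsilon=15nK\tau$. If $\varepsilon>1/2$, the claim again follows from $R_T\le 2T\le4\varepsilon T$.

In the remaining case apply Proposition 5. Both $V/\tau^2=2nK^2/\tau^2$ and $n\varepsilon T=15n^2K\tau T$ are $\tilde O(n^3m^{4/3}T^{2/3})$. The middle term is at most $n^2/(K\tau^2)\le V/\tau^2$. The running time follows from Lemmas 2 and 6. ∎

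Supermodularity enters only through Lemma 2. If $f$ is merely within distance $\eta$ of a supermodular function, the bound in that lemma increases by at most $(n+4)\eta$, and the regret bound by at most $(n+4)\eta T$.

## 4. The optimal regret exponent

The lower bound uses the following assumption, which is the main assumption of Daniely & Vardi (2021). It concerns the generator of Goldreich (2000).

**Assumption (local pseudorandom generators).** *For every constant $s>1$ there are a constant $k$ and a predicate $\Phi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $x$ uniformly from $\{0,1\}^N$. Draw $I_1,\dots,I_{N^s}$ independently and uniformly from the ordered $k$-tuples of distinct indices in $\{1,\dots,N\}$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes $(\Phi(x_{I_t}))_t$ from uniform bits with advantage greater than $1/3$ for all large $N$.*

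**Theorem 7.** *Under this assumption, for all $C,\gamma>0$ there is a constant $m$ such that no efficient strategy has regret $O(n^CT^{2/3-\gamma})$ on all valuations with $m$ interactions. This holds even if the price vectors are i.i.d. and every interaction is a nonnegative premium for a complete set.*

The proof hides the seed $x$ in premiums of size $T^{-1/3}$, using the encoding of tuples by conjunctions from Daniely & Vardi. The prices leave two reasonable bundles, and choosing between them amounts to predicting the generator. The player is free to experiment with other bundles. However, a player with low regret experiments so rarely that the outcomes can be simulated without knowing $x$.

*Proof.* Suppose such a strategy exists for the constant $m$ chosen below. Fix a multiple $s$ of three with $s\gamma>C+2$, and take $k,\Phi$ from the assumption. Set
$$m=2^k,\qquad n=kN+1,\qquad T=N^s,\qquad \sigma=T^{-1/3}.$$
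We may assume $\gamma\le1/6$. Then $s>12$, and $\sigma m\le1/(4n)$ for large $N$. Let $R=O(n^CT^{2/3-\gamma})$ be the regret bound.

*The valuation.* The items are a special item $\star$ and the pairs $(j,l)$ with $j\le k$ and $l\le N$. For $b\in\Phi^{-1}(1)$, let
$$A_b=\{\star\}\cup\{(j,l):x_l\ne b_j\}.$$
Define
$$q(S)=\sum_{b\in\Phi^{-1}(1)}\mathbf 1[A_b\subseteq S],\qquad f(S)=\frac{|S|}{2n}+\sigma q(S).$$
This is a valuation of the required form. Revenues are Bernoulli.

*The prices.* For $I_t=(i_1,\dots,i_k)$, price the $k$ items $(j,i_j)$ at $1/n$, and price $\star$ at $1/(2n)+\sigma/2$. The set $B_t$ of remaining items is free. We have $A_b\subseteq B_t\cup\{\star\}$ exactly when $b=x_{I_t}$. Hence
$$q(B_t)=0,\qquad q(B_t\cup\{\star\})=\Phi(x_{I_t}).$$
For every bundle $S$,
$$r_t(S)-r_t(B_t)=-\frac{|(S\setminus\{\star\})\,\triangle\, B_t|}{2n}+\sigma\Big(q(S)-\tfrac12\mathbf 1[\star\in S]\Big).\tag{1}$$

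Call round $t$ an *experiment* if $S_t\setminus\{\star\}\neq B_t$. By (1), an experiment has regret at least $1/(4n)$. So the expected number of experiments is at most $4nR$.

Regard $\mathbf 1[\star\in S_t]$ as a prediction of $\Phi(x_{I_t})$. By (1), a wrong prediction has regret at least $\sigma/2$, whether or not the round is an experiment. So the expected number of wrong predictions is at most $2R/\sigma=o(T)$.

*The distinguisher.* Given tuples $I_t$ and bits $y_t$, run the strategy with the prices above. On an experiment, return a Bernoulli revenue with mean $|S_t|/(2n)$. On any other round, use the mean $|S_t|/(2n)+\sigma y_t\mathbf 1[\star\in S_t]$. Accept if at most $T/4$ predictions differ from the bits $y_t$. This takes time polynomial in $N$.

If the bits are uniform, then $y_t$ is independent of the past and of $S_t$. The number of wrong predictions is binomial with mean $T/2$, so the acceptance probability is $o(1)$.

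Suppose instead that $y_t=\Phi(x_{I_t})$, and fix $x$. The simulation differs from the true game only on experiments with $S_t\ne\emptyset$. There the simulated mean $p$ lies in $[1/(2n),1/2]$, and the true mean is within $\sigma m$ of it. The relative entropy of the true revenue with respect to the simulated one is therefore at most
$$\frac{\sigma^2m^2}{p(1-p)}\le4n\sigma^2m^2 .$$
By the chain rule, the relative entropy of the true transcript with respect to the simulated transcript is at most
$$4nR\cdot4n\sigma^2m^2=O(n^{C+2}T^{-\gamma})=o(1).$$
Markov's inequality in the true game and Pinsker's inequality now give acceptance probability $1-o(1)$. This contradicts the assumption. ∎

The theorem also holds with interactions of the form $\mathbf 1[A\cap S\ne\emptyset]$ only. Use the valuation $|S|/(2n)+\sigma(q(E\setminus S)-q(E))$ and the prices $1/n-c_t(i)$. The profit of $S$ is then $r_t(E\setminus S)$ plus a constant. Since $q(E)=|\Phi^{-1}(1)|$ is known, the same proof applies to the complements of the played bundles.

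The obstruction is entirely computational.

**Proposition 8.** *With unlimited computation, regret $\tilde O(n^{5/2}m\sqrt T)$ is attainable on valuations of rank at most $m$.*

A bound of this form, with a different polynomial, can be derived from Foster et al. (2021). Appendix B gives a short direct proof.

Define the *regret exponent* of a class as the infimum of those $\alpha$ for which some strategy has $R_T\le\mathrm{poly}(n,m)T^\alpha$. Define the *efficient regret exponent* in the same way, using only efficient strategies. The usual two-point bound gives $R_T=\Omega(\sqrt T)$ for a single item with price $1/2$ and value $1/2\pm1/(4\sqrt T)$. Together with Theorem 4, Theorem 7 and Proposition 8, this proves the following.

**Corollary 9.** *For valuations with $m$ interactions, and for valuations of rank at most $m$, the regret exponent is $1/2$. Under the assumption above, the efficient regret exponent is exactly $2/3$.*

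## 5. Conclusions and future work

Efficient bundle selling requires neither small interactions nor a tractable projection. It requires exactly that the valuations be learnable from approximate queries and counterexamples. For a few unknown interactions of arbitrary size, the optimal polynomial-time exponent is $2/3$, conditionally on local pseudorandom generators. All our other results are unconditional.

The best dependence on $n$ and $m$ remains open. So does the case of arbitrarily many nonnegative premiums, which Theorem 3 turns into a question about query learning alone.

## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

Abernethy, J., Amin, K., Draief, M., and Kearns, M. Large-scale bandit problems and KWIK learning. In *ICML*, 2013.

Angluin, D. Queries and concept learning. *Machine Learning*, 2, 1988.

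Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

Awerbuch, B. and Kleinberg, R. D. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

Blum, A., Jackson, J., Sandholm, T., and Zinkevich, M. Preference elicitation and query learning. *JMLR*, 5, 2004.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. arXiv:2506.14746, 2025.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Crama, Y. Recognition problems for special classes of polynomials in 0–1 variables. *Mathematical Programming*, 44, 1989.

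Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

Erginbas, Y. E., Kang, J. S., Polito, E., and Ramchandran, K. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Gallo, G. and Simeone, B. On the supermodular knapsack problem. *Mathematical Programming*, 45, 1989.

Goldreich, O. Candidate one-way functions based on expander graphs. *ECCC*, 2000.

Golowich, N., Liu, A., and Shetty, A. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

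Hao, B., Lattimore, T., and Wang, M. High-dimensional sparse linear bandits. In *NeurIPS*, 2020.

Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 161, 2000.

Lahaie, S. and Parkes, D. C. Applying learning algorithms to preference elicitation. In *EC*, 2004.

Vainsencher, D., Dekel, O., and Mannor, S. Bundle selling by online estimation of valuation functions. In *ICML*, 2011.

## A. Proofs of the selection and learning results

*Proof. (Of Proposition 1)* Fix a cut $i$. A modular function plus a constant has rank at most two. Each of $\mathbf 1[A\subseteq S]$ and $1-\mathbf 1[A\cap S\ne\emptyset]$ is a product of a function of the prefix and a function of the suffix. This proves the first claim.

A function of degree $k$ is a multilinear polynomial of degree at most $k$. Each monomial has at most $k/2$ variables on one of the two sides of the cut. Grouping the monomials by that factor proves the second claim.

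For the third, a row of the matrix of $\psi_j(|S\cap A_j|)$ depends only on how many elements of $A_j$ the prefix contains. ∎

We use the following standard inequality twice. For an ordering $\pi$ of $E$, let $C_i=\{\pi_1,\dots,\pi_i\}$. For a set function $r$ and $y\in[0,1]^n$, define the affine function
$$\ell^r_\pi(y)=r(\emptyset)+\sum_{i=1}^n y_{\pi_i}\big(r(C_i)-r(C_{i-1})\big)=\sum_{i=0}^n(y_{\pi_i}-y_{\pi_{i+1}})\,r(C_i),$$
where $y_{\pi_0}=1$ and $y_{\pi_{n+1}}=0$. If $r$ is supermodular, then
$$r(Y)\le\ell^r_\pi(\mathbf 1_Y)\qquad\text{for all }Y\text{ and }\pi.\tag{2}$$
Indeed, $r(Y\cap C_i)-r(Y\cap C_{i-1})\le r(C_i)-r(C_{i-1})$ whenever $\pi_i\in Y$, and summing these inequalities gives (2).

*Proof. (Of Lemma 2)* Put $\hat r=h-c$. Run the central-cut ellipsoid method from a ball containing $[0,1]^n$. If the current center $x$ is outside the cube, cut along a violated coordinate constraint. Otherwise, let $\pi$ sort the coordinates of $x$ in decreasing order, evaluate $h$ on $C_0,\dots,C_n$, and keep the halfspace
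$$\{y:\ell^{\hat r}_\pi(y)\ge\ell^{\hat r}_\pi(x)\}.$$
Stop early if $\ell^{\hat r}_\pi$ is constant.

After $O(n^2\log(n/\varepsilon))$ polynomial-time steps, the method produces an ellipsoid of volume less than $\varepsilon^n$ that contains all points of the cube satisfying every cut (Grötschel et al., 1988, Section 3.2). Return the evaluated bundle $\hat S$ with the largest $\hat r$.

Let $Y$ maximize $r=f-c$. The box $(1-\varepsilon)\mathbf 1_Y+\varepsilon[0,1]^n$ lies in the cube and has volume $\varepsilon^n$. So some point $y$ of the box and some visited pair $(x,\pi)$ satisfy $\ell^{\hat r}_\pi(y)\le\ell^{\hat r}_\pi(x)$. This also holds after an early stop.

Since $\pi$ sorts $x$, the value $\ell^{\hat r}_\pi(x)$ is a convex combination of the $\hat r(C_i)$, and is therefore at most $\hat r(\hat S)$. The gradient of $\ell^{\hat r}_\pi$ has $\ell_1$ norm at most $n+1$. Writing $d=\max_{\mathcal Q}|h-f|$, inequality (2) gives
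$$r(Y)\le\ell^{\hat r}_\pi(\mathbf 1_Y)+(n+1)d\le\hat r(\hat S)+(n+1)(\varepsilon+d)\le r(\hat S)+(n+2)(\varepsilon+d).\qquad∎$$

Every matrix of rank at most $m$ has at most $m$ rows of which every row is a combination with coefficients in $[-1,1]$. This follows from Cramer's rule applied to a basis of rows of maximum volume. Such rows form a *barycentric spanner* (Awerbuch & Kleinberg, 2004).

*Proof. (Of Lemma 6)* Let $f^\circ$ have rank at most $m$ and lie within $\tau$ of $f$. Put $a=\sqrt K$.

*The learner.* It keeps a list of strings $z^1,z^2,\dots$, consisting of the empty bundle followed by the counterexamples received so far. It queries all bundles
$$z^p_{<i}\,b\,z^q_{>i},\qquad 1\le i\le n,\quad b\in\{0,1\},$$
where $p,q$ range over the list. Repeated queries reuse the earlier answer. The list has length at most $K$ whenever a hypothesis is posted, so there are at most $2nK^2$ queries. Denote the answers by $\hat f$. They are within $2\tau$ of $f^\circ$.

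To evaluate the hypothesis at $z$, set $\alpha_0=(1,0,\dots,0)$. Use linear programming to find vectors $\alpha_1,\dots,\alpha_n$ with $\|\alpha_i\|_1\le a$ and
$$\Big|\sum_p\alpha_{i-1}(p)\,\hat f(z^p_{<i}z_iz^q_{>i})-\sum_p\alpha_i(p)\,\hat f(z^p_{\le i}z^q_{>i})\Big|\le6a\tau\quad\text{for all }i,q.\tag{3}$$
Let $h(z)$ be $\sum_p\alpha_n(p)\hat f(z^p)$, clipped to $[0,1]$. If the program is infeasible, let $h(z)=0$.

*When the hypothesis is accurate.* Call a prefix $x\in\{0,1\}^i$ *spanned* if some $\alpha$ with $\|\alpha\|_1\le a$ satisfies
$$\Big|f^\circ(xy)-\sum_p\alpha(p)f^\circ(z^p_{\le i}y)\Big|\le\tau\quad\text{for all }y.$$
Define spanned suffixes symmetrically. Suppose that $z_{\le i}$ and $z_{>i}$ are spanned for every $1\le i\le n$.

The vectors that span the prefixes satisfy (3), because both sums are then within $\tau+2a\tau$ of $f^\circ(z_{\le i}z^q_{>i})$. So the program is feasible.

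Now take any feasible solution, and define
$$D_i(y)=\sum_p\alpha_{i-1}(p)f^\circ(z^p_{<i}z_iy)-\sum_p\alpha_i(p)f^\circ(z^p_{\le i}y).$$
By (3), $|D_i(z^q_{>i})|\le10a\tau$ for all $q$. The function $D_i$ is a combination of rows of the matrix $H_i$ of $f^\circ$, with coefficients of total absolute value at most $2a$. Since $z_{>i}$ is spanned,
$$|D_i(z_{>i})|\le a\cdot10a\tau+2a\tau\le12K\tau.$$
These quantities telescope:
$$\sum_{i=1}^nD_i(z_{>i})=f^\circ(z)-\sum_p\alpha_n(p)f^\circ(z^p).$$
Therefore $|h(z)-f(z)|\le12nK\tau+2a\tau+\tau\le15nK\tau$. It follows that every counterexample has an unspanned prefix or suffix.

*Counting counterexamples.* A barycentric spanner of $H_i$ gives a factorization $f^\circ(xy)=\langle u_x,v_y\rangle$ in $\mathbb R^m$, with $\|u_x\|_2,\|v_y\|_2\le2\sqrt m$. Let $u^p$ be the vector of the prefix $z^p_{\le i}$, and put
$$\rho=\frac{\tau^2}{4m},\qquad G=\rho I+\sum_pu^p(u^p)^\top.$$

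Suppose that $u_x^\top G^{-1}u_x\le1$. Set $w=G^{-1}u_x$ and $\alpha(p)=\langle u^p,w\rangle$. Then
$$u_x=\sum_p\alpha(p)u^p+\rho w,\qquad\|\alpha\|_2^2+\rho\|w\|_2^2\le1.$$
Thus $\|\alpha\|_1\le a$ and $|\langle\rho w,v_y\rangle|\le2\sqrt{m\rho}=\tau$, so $x$ is spanned.

Consequently, appending a string whose prefix $x$ is unspanned multiplies $\det G$ by $1+u_x^\top G^{-1}u_x>2$. The same argument applies to suffixes. We thus have $2n$ determinants. None ever decreases, and each counterexample at least doubles one of them.

For a list of at most $K+1\le2K$ strings, the trace of $G$ gives
$$1\le\det(G/\rho)\le(1+32mK/\tau^2)^m.$$
Receiving $K$ counterexamples would therefore contradict the choice of $K$. ∎

## B. Proofs of the regret bounds and the criterion

*Proof. (Of Proposition 5)* A completed measurement to accuracy $\Delta$ is *bad* if its error exceeds $\Delta$. By the Hoeffding–Azuma inequality, each measurement is bad with conditional probability at most $1/(2T^2)$. There are at most $T$ measurements.

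Until a bad measurement occurs, all answers to value queries are legal. Every reported counterexample is legal too, since its error exceeds $2\Delta-\Delta\ge\varepsilon$. Stop the analysis at the first bad measurement or when the learner fails. The probability of stopping is at most $1/(2T)+\varepsilon$, so the rounds after the stop contribute at most $1+2\varepsilon T$ to the regret.

Value queries occupy $\tilde O(V/\tau^2)$ rounds. The expected number of audit rounds is at most
$$T\sum_{\Delta\in\mathcal L}\varepsilon\Delta^2\Big\lceil\frac{\ln(2T)}{\Delta^2}\Big\rceil=\tilde O(\varepsilon T).$$
Each of these rounds has regret at most two.

It remains to bound the rounds of type A.2 before the stop. For such a round let $d_t=\max_{\mathcal Q_t}|h-f|$. By Lemma 2, its regret is at most $(n+2)(\varepsilon+d_t)$.

If $d_t>3\varepsilon$, let $\Delta_t$ be the largest scale with $3\Delta_t<d_t$. Then $\Delta_t\ge\max\{\varepsilon,d_t/6\}$. Call the audit following this round *decisive* if it selects the scale $\Delta_t$ and a bundle with error $d_t$. Given the past and the prices, this has probability at least
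$$\frac{\varepsilon\Delta_t^2}{Q}\ge\frac{\varepsilon^2d_t}{6Q}.$$

A decisive audit produces a counterexample unless its measurement is bad or the game ends. Hence each hypothesis undergoes at most one decisive audit before the stop, and there are at most $K$ in total. Summing over the rounds under consideration gives
$$\mathbb E\sum_td_t\,\mathbf 1[d_t>3\varepsilon]\le\frac{6QK}{\varepsilon^2}.$$
These rounds therefore contribute at most $(n+2)(4\varepsilon T+6QK/\varepsilon^2)$. Since $Q=\tilde O(n^3)$, the proposition follows. ∎

*Proof. (Of Theorem 3)* Assume (ii). Choose a constant $C\ge1$ with $K,V,1/\tau\le(nm/\varepsilon)^C$. Proposition 5 bounds the regret by $\tilde O(\mathrm{poly}(n,m)\,\varepsilon^{-3C}+n\varepsilon T)$. Taking $\varepsilon$ of order $T^{-1/(3C+1)}$ proves (i).

Now assume (i). We build a learner that simulates the strategy on the valuation $f/n$ and reads marginal values from its willingness to buy. Set
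$$\beta=\frac{\varepsilon}{2n},\qquad M=\lceil8/\beta\rceil,\qquad\zeta=\frac{\beta^2}{16n^2}.$$
Choose $T=\mathrm{poly}(n,m,1/\varepsilon)$ so that the regret bound is at most $\varepsilon\zeta T/4$. Let $K=V=T$ and $\tau=\varepsilon/(4T)$.

*Test prices.* For an item $i$ and a set $B\subseteq\{1,\dots,i-1\}$, let
$$\mu(B,i)=f(B\cup\{i\})-f(B)\in[0,1].$$
The *test* $(B,i)$ draws $\theta$ uniformly from $\{1/M,2/M,\dots,1\}$. It charges $0$ for the items of $B$, $\theta/n$ for item $i$, and $1/n$ for every other item.

Adding a free item never lowers profit, and neither does dropping an item priced at $1/n$. So $B$ is a best bundle without $i$, and $B\cup\{i\}$ is a best bundle with $i$. Call a decision $S$ *wrong* if $\mathbf 1[i\in S]\ne\mathbf 1[\theta\le\mu]$. A wrong decision has regret at least $|\theta-\mu|/n$.

Fix the current state of the strategy, and let $b(B,i)$ be the probability that it buys $i$ under this test. Suppose that $|b-\mu|\ge\beta$. Then the decision is wrong with probability at least $\beta-1/M$. Also, $|\theta-\mu|<\beta/8$ has probability at most $\beta/4+1/M$. So with probability at least $\beta/2$ the decision is wrong and $|\theta-\mu|\ge\beta/8$. Thus
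$$|b(B,i)-\mu(B,i)|\ge\beta\quad\Longrightarrow\quad\text{the test has expected regret at least }\frac{\beta^2}{16n}.\tag{4}$$

*The learner.* Before each simulated round, draw $O(\beta^{-2}(n+\log(T/\varepsilon)))$ independent samples. Each consists of a value of $\theta$ and the coins for one move of the strategy. For any $(B,i)$, running the strategy from its current state on these samples gives an estimate $\hat b(B,i)$.

Call the samples *good* if $|\hat b-b|\le\beta$ for all $(B,i)$. There are fewer than $2^n$ pairs. By Hoeffding's inequality and a union bound, the samples are good with probability at least $1-\varepsilon/(2T)$.

Write $S_{<i}=S\cap\{1,\dots,i-1\}$, and post the hypothesis
$$h(S)=\min\Big\{1,\ \sum_{i\in S}\hat b(S_{<i},i)\Big\}.$$
Once the samples are fixed, this is a deterministic polynomial-time program.

On receiving a counterexample $Z$, which is necessarily nonempty, choose $i\in Z$ uniformly. Advance the strategy by one round under the test $(Z_{<i},i)$, with fresh randomness. Query the bundle that it plays, clip the answer to $[0,1]$, and give the strategy a Bernoulli revenue whose mean is that answer divided by $n$.

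*The failure probability.* Consider the ideal process in which the revenues have the exact means $f(S_t)/n$. It is within total variation distance $T\tau=\varepsilon/4$ of the actual process. In the ideal process, the teacher and learner together form a legal environment. If the teacher ends the interaction, complete the game with zero prices.

We have $f(Z)=\sum_{i\in Z}\mu(Z_{<i},i)$. So if the samples are good and $Z$ is a counterexample, some $i\in Z$ has
$$|b(Z_{<i},i)-\mu(Z_{<i},i)|>\varepsilon/n-\beta=\beta.$$
This item is chosen with probability at least $1/n$. By (4), the round has conditional expected regret at least $\zeta$.

Let $X$ count the rounds with good samples and a counterexample. Regret is nonnegative on every round, so $\zeta\,\mathbb EX\le\varepsilon\zeta T/4$. Hence $\Pr(X=T)\le\varepsilon/4$. Failure requires either $X=T$ or a round whose samples are not good. The actual failure probability is therefore at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. ∎

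*Proof. (Of Proposition 8)* We combine online regression with inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), applied along a random chain of bundles.

*Estimation.* Choose a barycentric spanner of each $H_i$. Extend each spanner prefix of length $i-1$ by a bit, and express the resulting row in the spanner of $H_i$. This gives a representation
$$f(z)=e_1^\top M_1^{z_1}\cdots M_n^{z_n}\,\omega,$$
with $m\times m$ matrices and a vector $\omega$ whose entries all lie in $[-1,1]$.

Changing each of these $2nm^2+m$ entries by at most $1/(T(n+1)m^n)$, within $[-1,1]$, changes $f$ by at most $1/T$. So the valuations of rank at most $m$ have a $1/T$-net $\mathcal N$ of valuations with $\ln|\mathcal N|=\tilde O(n^2m^2)$.

Let $h_t$ be the exponentially weighted average of $\mathcal N$ under square loss, with learning rate $1/2$. Its cumulative loss exceeds that of any member of $\mathcal N$ by at most $2\ln|\mathcal N|$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Taking expectations gives
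$$\mathbb E\sum_t\big(h_t(S_t)-f(S_t)\big)^2\le2\ln|\mathcal N|+1.\tag{5}$$

*Selection.* Fix a round and a number $\lambda>0$. Let $\hat S$ maximize $\hat r=h_t-c_t$, and put
$$u(S)=\hat r(\hat S)-\hat r(S)+\lambda,\qquad w=h_t-f,\qquad v=u+w.$$
Draw an ordering $\pi$ with probability $p(\pi)\propto\prod_{i=0}^n1/u(C_i)$. Play $C_i$ with probability $\lambda/((n+1)u(C_i))$, and play $\hat S$ with the remaining probability. Write $W=\mathbb E\,w(S_t)^2$, conditionally on the past and the prices. Then
$$\mathbb E\,v(S_t)\le2\lambda+\sqrt W\le3\lambda+\frac W{4\lambda},\qquad \mathbb E_p\sum_i\frac{w(C_i)^2}{u(C_i)}\le\frac{(n+1)W}{\lambda}.\tag{6}$$

Let $Y$ be an optimal bundle. Since $v$ is a constant minus $r_t$, the regret of the round is $\mathbb E\,v(S_t)-v(Y)$. With $y=\mathbf 1_Y$, set $a_i=y_{\pi_i}-y_{\pi_{i+1}}\in\{-1,0,1\}$. By (2), $v(Y)\ge\sum_ia_iv(C_i)$ for every $\pi$.

Define a second distribution
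$$p'(\pi)\propto p(\pi)\exp\Big(n^{-2}\sum_j|C_j\cap Y|\Big).$$
The exponent lies in $[0,1]$, so $p'\le3p$.

For $0<i<n$, swapping $\pi_i$ and $\pi_{i+1}$ matches the orderings having $a_i=1$ with those having $a_i=-1$. The swap changes only $C_i$, and it divides $p'(\pi)u(C_i)$ by $\exp(n^{-2})$. For $i\in\{0,n\}$ we have $a_i\ge0$. Hence, for every $i$,
$$\mathbb E_{p'}\,a_iu(C_i)\ge\tanh\Big(\frac1{2n^2}\Big)\mathbb E_{p'}|a_i|u(C_i)\ge\frac1{4n^2}\mathbb E_{p'}|a_i|u(C_i).$$
It follows that
$$v(Y)\ge\mathbb E_{p'}\sum_i|a_i|\Big(\frac{u(C_i)}{4n^2}-|w(C_i)|\Big)\ge-3n^2\,\mathbb E_p\sum_i\frac{w(C_i)^2}{u(C_i)}.$$

By (6), the regret of the round is at most $3\lambda+7n^3W/\lambda$. Summing over rounds, using (5), and optimizing $\lambda$ gives
$$R_T=O\Big(\sqrt{n^3T(\ln|\mathcal N|+1)}\Big)=\tilde O\big(n^{5/2}m\sqrt T\big).\qquad∎$$
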